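# A short proof that a class of 0-1 programming problems is polynomially solvable

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Xie and Xiong studied the minimization of concave powers of weighted sums, minus a linear term, over $m$ nested 0-1 vectors of length $n$. We derive their complexity bounds from one application of Jensen's inequality: an optimal solution is the unique maximizer of an explicit linear function among the feasible solutions with the same row sums. Their $O(n^2)$ bound for $m=2$ follows in a few lines. For fixed $m\geqslant3$, an elementary recursion gives $O(n^{m+1})$ in place of their $O(n^{(m^2+m)/2})$, and a refinement gives $O(n^m)$ for every fixed $m\geqslant2$. Arithmetic operations, comparisons and evaluations of powers are counted at unit cost.

**Keywords** 0-1 programming, polynomial-time algorithms, Jensen's inequality

**MSC(2020):** 90C09, 90C26, 90C39

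## 1 Introduction

Minimizing a concave function of 0-1 variables is NP-hard in general, but several cases arising from economies of scale are tractable. Shen et al. [5] solved a problem with one square-root term by sorting ratios. Shu et al. [6] treated two concave terms in the same variables by a geometric argument. Tuy et al. [7] gave a polynomial algorithm for concave-cost flows with fixed numbers of sources and nonlinear arcs. Wang, Xie and Xiong [8] considered the following problem:

$$\text{Min}\quad f(x)=\sum_{j=1}^m\Big(b_j\sum_{i=1}^n a_ix_{ji}\Big)^s-\sum_{j=1}^m\sum_{i=1}^n c_{ji}x_{ji},\tag{1}$$

$$\text{s.t.}\quad x_{1i}\leqslant x_{2i}\leqslant\cdots\leqslant x_{mi}\quad(i=1,\ldots,n),\qquad x\in\{0,1\}^{m\times n},$$

where $0<s<1$ and all $a_i,b_j,c_{ji}$ are positive. Their main result is that Problem (1) with $m=2$ can be solved in time $O(n^2)$ [8, Theorem 2.3]. They also obtain $O(n^{(m^2+m)/2})$ for general $m$ [8, Theorem 4.2]. In these bounds and ours, $m$ is fixed, and an arithmetic operation, a comparison or an $s$-th power costs one unit. Submodular minimization [4] gives time polynomial in both $m$ and $n$, but it is a much heavier tool and does not yield the quadratic bound.

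The proof in [8] establishes three ranking properties by exchanges and the mean value theorem. It repeats that argument for two auxiliary subproblems, and then shows that their combined solutions dominate every possible optimum. For general $m$, it places nested threshold searches inside a Bellman recursion over subsets.

We use one observation instead: *once the row sums of an optimal $x$ are known, $x$ is determined by a linear objective.* The proof needs no derivatives or case distinctions and is the same for every $m$. For $m=2$, it shows directly that the optimum is met in a scan, so the auxiliary lemmas and the domination argument are unnecessary. For general $m$, it removes the rankings altogether.

Several ingredients are borrowed. Testing optimality against changes of a single item comes from [8]. So does the splitting of items in Algorithm 2.1, which is essentially their Algorithm 2.2. Indexing solutions by counts has close precedents in Balinski's signatures for dual transportation polyhedra [2] and in the coarse types of tropical hyperplane arrangements [3]. Algorithm 4.1 is ordinary dynamic programming over counts, and Lemma 4.1 is the usual augmenting-path exchange (see, e.g., [1]). No result of these works is assumed in our proofs.

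Section 2 contains the row-sum theorem and the complete proof of the quadratic bound. Section 3 interprets the theorem in a supply chain, and Section 4 treats general $m$.

## 2 Algorithms

Call $1,\ldots,n$ the items. Let $x_i$ and $c_i$ be the $i$-th columns of $(x_{ji})$ and $(c_{ji})$, and put $r_i=c_i/a_i$, with entries $r_{ji}$. The constraints say that each $x_i$ lies in the set $E$ of the $m+1$ nondecreasing 0-1 columns. We have

$$f(x)=\Phi\Big(\sum_i a_ix_i\Big)-\sum_i c_i\cdot x_i,\qquad\text{where }\ \Phi(t)=\sum_{j=1}^m(b_jt_j)^s,$$

and $\Phi$ is strictly concave on $[0,\infty)^m$. Define the vector of *row sums* and the *score* of $x$ by

$$N(x)=\sum_i x_i,\qquad \rho(x)=\sum_i r_i\cdot x_i.$$

**Theorem 2.1.** *Let $x$ be optimal for Problem* (1), *with any $m\geqslant1$. If $y\neq x$ is feasible and $N(y)=N(x)$, then $\rho(y)<\rho(x)$.*

*Proof.* Put $t=\sum_i a_ix_i$ and $d_i=y_i-x_i$. Replacing the single column $x_i$ by $y_i$ preserves feasibility and cannot decrease $f$, so $c_i\cdot d_i\leqslant\Phi(t+a_id_i)-\Phi(t)$. Dividing by $a_i$ and summing gives

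$$\rho(y)-\rho(x)\leqslant\sum_i\frac{\Phi(t+a_id_i)-\Phi(t)}{a_i}.\tag{2}$$

Since $\sum_i d_i=0$, the point $t$ is the average of the points $t+a_id_i$ with weights proportional to $1/a_i$. These points are not all equal to $t$, so the right side of (2) is negative by Jensen's inequality. □

The ranking properties of [8, Theorems 2.1 and 4.1] are the special case in which two columns are swapped.

**Corollary 2.1.** *If $x$ is optimal and $x_k\neq x_l$, then $(r_k-r_l)\cdot(x_k-x_l)>0$.*

*Proof.* Swapping columns $k$ and $l$ preserves feasibility and the row sums, and it lowers $\rho$ by exactly this quantity. Apply Theorem 2.1. □

Now let $m=2$. A feasible solution is a pair of sets $A\subseteq B$, the supports of its two rows. Its cost is $f_1(A)+f_2(B)$, where

$$f_j(T)=\Big(b_j\sum_{i\in T}a_i\Big)^s-\sum_{i\in T}c_{ji}.$$

**Algorithm 2.1.**

Step 1: Number the items so that $r_{1i}+r_{2i}$ is nonincreasing. For $j=1,2$, make a list $L_j$ of the items in nonincreasing order of $r_{ji}$. Break ties arbitrarily.

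Step 2: For $k=0,\ldots,n$, put $K=\{1,\ldots,k\}$ and make two scans.

- Start from $\emptyset$ and add the items of $K$ in the order $L_1$. Let $A_k$ minimize $f_1$ among the sets met.
- Start from $K$ and add the remaining items in the order $L_2$. Let $B_k$ minimize $f_2$ among the sets met.

Step 3: Output a pair $(A_k,B_k)$ of least cost.

**Theorem 2.2.** *For $m=2$, Algorithm* 2.1 *solves Problem* (1) *in time $O(n^2)$.*

*Proof.* The output is feasible because $A_k\subseteq K\subseteq B_k$. Let $(A,B)$ be optimal, and let $k$ be the largest item of $A$, or $0$ if $A=\emptyset$. An item $l<k$ outside $B$ would satisfy $r_{1k}+r_{2k}>r_{1l}+r_{2l}$ by Corollary 2.1, contrary to the numbering. Hence $A\subseteq K\subseteq B$.

Replacing $A$ by any subset of $K$ of the same size preserves feasibility and the row sums. By Theorem 2.1, $A$ is the only such subset with the largest sum of $r_{1i}$. It therefore consists of the first $|A|$ items of $K$ in $L_1$. In the same way, $B\setminus K$ consists of the first $|B|-k$ items outside $K$ in $L_2$. Thus both $A$ and $B$ are met in the scans for this $k$, and $f_1(A_k)+f_2(B_k)\leqslant f_1(A)+f_2(B)$.

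The three sorts take time $O(n\log n)$. Each of the $2(n+1)$ scans takes time $O(n)$, by keeping running sums and recording the best stopping position. □

This completes the proof of the main theorem of [8].

## 3 An application

The early order commitment model of [8, Section 3] has a supplier, a wholesaler and $n$ retailers. Retailer $i$ has demand variance $\sigma_i^2$ and lead time $\ell_i$, and orders $\tau_i\in[0,p+q]$ periods ahead. Here $p-1$ and $q-1$ are the lead times of the wholesaler and the supplier. With positive cost parameters $\gamma_w,\gamma_s,\gamma_i$, the total cost is

$$\gamma_w\sqrt{\sum_i\sigma_i^2(p-\tau_i)^+}+\gamma_s\sqrt{\sum_i\sigma_i^2\big(q-(\tau_i-p)^+\big)}+\sum_i h_i(\tau_i),$$

where $h_i(\tau)=\gamma_i\sigma_i\sqrt{\ell_i+\tau+1}$.

As observed in [8], this cost is concave in each $\tau_i$ on $[0,p]$ and on $[p,p+q]$, so only the periods $0$, $p$ and $p+q$ need be considered. Encode them by the columns $(1,1)$, $(0,1)$ and $(0,0)$. Up to a constant, the cost becomes (1) with $m=2$, $s=1/2$ and

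$$a_i=\sigma_i^2,\quad b_1=\gamma_w^2p,\quad b_2=\gamma_s^2q,\quad c_{1i}=h_i(p)-h_i(0),\quad c_{2i}=h_i(p+q)-h_i(p).$$

The score is a constant minus $\sum_i h_i(\tau_i)/\sigma_i^2$. By Theorem 2.1, once we know how many retailers use each period in an optimal policy, minimizing this sum recovers the policy. The upstream parameters $\gamma_w$ and $\gamma_s$ thus affect the optimum only through these three counts.

## 4 Extension

Fix $m$. For a set $I$ of items, consider the matrices with columns $x_i\in E$ $(i\in I)$. Their row sums are the integer vectors $N$ with $0\leqslant N_1\leqslant\cdots\leqslant N_m\leqslant|I|$, which we call *attainable*. A matrix is *best* if no matrix on $I$ with the same row sums has a higher score. A *table* for $I$ is an array holding one best matrix for each attainable $N$. By Theorem 2.1, a table for $\{1,\ldots,n\}$ contains every optimal solution of Problem (1).

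We store an entry as pointers to the parts from which it was built, together with $\rho$, $\sum_i a_ix_i$ and $\sum_i c_i\cdot x_i$. These quantities are additive, so joining two parts or evaluating $f$ takes constant time.

**Algorithm 4.1.**

Step 1: Start with the table for $\emptyset$, which holds the empty matrix.

Step 2: For $i=1,\ldots,n$, append each column of $E$ to each entry of the current table. For each vector of row sums, keep one resulting matrix of highest score.

Step 3: Output an entry of the final table that minimizes $f$.

**Theorem 4.1.** *For fixed $m\geqslant1$, Algorithm* 4.1 *solves Problem* (1) *in time $O(n^{m+1})$.*

*Proof.* Take a best matrix on $\{1,\ldots,i\}$ and replace its first $i-1$ columns by the table entry with the same row sums. The result is still best, and it is examined in Step 2. By induction, every round produces a table, so the output is optimal by Theorem 2.1. There are $n$ rounds, each examining at most $(m+1)(n+1)^m$ matrices. □

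Since $m+1<(m^2+m)/2$ for $m\geqslant3$, Theorems 2.2 and 4.1 give the bound of [8, Theorem 4.2] for every $m\geqslant2$. For $m=1$, that bound must be read as excluding the sort with which the algorithm of [8] begins. It then follows from Corollary 2.1, by one linear scan in decreasing order of $r_{1i}$.

All the bounds of [8] are now proved. We finish with an optional refinement, which saves another factor of $n$ by merging tables.

**Lemma 4.1.** *Let $x$ be best on $I$ with row sums $N$, and let $u$ be a unit coordinate vector such that $N+u$ is attainable. Then some best matrix with row sums $N+u$ differs from $x$ in at most $m$ columns.*

*Proof.* Let $y$ be best with row sums $N+u$, and let $e,e'\in E$ satisfy $e'-e=u$. With $N_0=0$, exactly $N_j-N_{j-1}$ columns of $x$ have their first 1 in row $j$, and similarly for $y$. Hence $y$ has one more column $e'$ than $x$, one fewer column $e$, and equally many of every other kind.

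On the vertex set $E$, draw an arc $x_i\to y_i$ for each $i\in I$. Out-degree minus in-degree is $1$ at $e$, $-1$ at $e'$, and $0$ elsewhere. So there is a simple directed path from $e$ to $e'$, with at most $m$ arcs. Exchange the columns of $x$ and $y$ for the items on this path. This produces $x'$ with row sums $N+u$ and $y'$ with row sums $N$. Now $\rho(x')+\rho(y')=\rho(x)+\rho(y)$ and $\rho(y')\leqslant\rho(x)$, so $\rho(x')\geqslant\rho(y)$. Thus $x'$ is best. □

**Theorem 4.2.** *For fixed $m\geqslant2$, Problem* (1) *can be solved in time $O(n^m)$.*

*Proof.* It suffices to build a table in this time. For a single item, list $E$. Otherwise, divide $I$ into parts $I_1,I_2$ whose sizes differ by at most one, and build their tables recursively. Fill the table for $I$ in lexicographic order, starting with the zero matrix.

For an attainable $N\neq0$, lowering its first nonzero coordinate by one gives an earlier attainable vector. Let $M_0$ be the row sums of the $I_1$-part of that earlier entry. For each integer vector $M$ with $\|M-M_0\|_\infty\leqslant m$, join the entry for $M$ on $I_1$ to the entry for $N-M$ on $I_2$, if both exist. Keep a join of highest score.

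By Lemma 4.1, some best matrix with row sums $N$ has an $I_1$-part whose row sums are one of these vectors $M$. Replacing its two parts by the corresponding table entries cannot lower its score, so the join that we keep is best. Each entry requires at most $(2m+1)^m$ joins. The running time therefore satisfies

$$T(n)\leqslant T(\lfloor n/2\rfloor)+T(\lceil n/2\rceil)+O(n^m),$$

which gives $T(n)=O(n^m)$ for $m\geqslant2$. □

For $m=2$, this is a second proof of the quadratic bound, using no sorting or ranking of the items.
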